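# A Sharp Spectral Bound for Normalized N-Cut Annealing and the Phase Diagram of Large Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global maximizers of the annealing problem that Gedeon, Parker, Campion and Aldworth associated with the normalized N-cut. For every N and every value of the annealing parameter β we find the best upper bound on the optimal value in terms of the N largest eigenvalues. For $N\ge3$ the uniform solution is optimal up to $2\ln\frac N{N-1}$ times its first bifurcation value, and no larger factor works for all graphs. We then solve the problem asymptotically, with N and β fixed, on graphs that can be cut at vanishing cost into pieces of vanishing volume. These include large pixel graphs and large planar graphs of bounded degree. In the limit there are $N-2$ first order transitions, all before the bifurcation, and one continuous transition. Each first order transition creates a cluster of vanishing volume. On images with n pixels and local weights of comparable size, these clusters have on the order of $n^{2/3}$ pixels when β is not a transition value.

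*Key words:* Clustering, annealing, normalized N-cut, first order phase transition.

## 1 Introduction

Graph partitioning and annealing are two standard approaches to clustering. In the first, the data form the vertex set Y of a weighted graph, and one minimizes a cost such as the *normalized N-cut* [1,2]

$$Ncut(A_1,\dots,A_N)=\frac1N\sum_{\mu=1}^N\frac{links(A_\mu,Y\setminus A_\mu)}{links(A_\mu,Y)},$$

where $links(A,B)$ is the weight of the edges from A to B. In the second [3,4], each point y receives a random class T with probabilities $q(\mu|y)$, and a parameter β sets the balance between entropy and quality of fit.

Gedeon, Parker, Campion and Aldworth [5] joined the two. To a distribution $p(X,Y)$ they associate a graph G on Y and the problem

$$M(\beta):=\max_qF_\beta(q),\qquad F_\beta(q):=H(T|Y)+\frac\beta2\chi^2(X,T).\tag{1}$$

They proved that the limit $\beta=\infty$ is the normalized N-cut problem for G. They also proved that the uniform solution $q=1/N$ bifurcates, in the direction of the relaxed 2-cut, at $\beta^*=1/\lambda_2$, where $\lambda_2$ is the second eigenvalue of the random walk on G. Their algorithm starts at $\beta^*$ and follows the new branch, which is expected to pass through approximate K-cuts for $2\le K\le N$.

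The value $\beta^*$ comes from a Hessian, so it carries only local information. We ask when the *global* maximizer of (1) leaves the uniform solution, and what it does afterwards.

The closest earlier work is the bifurcation theory of Parker, Gedeon and Dimitrov [6,7]. It shows that problems with this symmetry can have subcritical branches and first order transitions, but it does not identify the global maximizers. The global problem is solved for the Curie–Weiss–Potts model [8,9], whose energy is a fixed quadratic form. In (1) the form is divided by the class volumes, which are free and may tend to zero. Related results on $\chi^2$-information include Fano-type bounds on the error probability [10] and bottleneck curves for a fixed marginal [11]. We need an entropy bound that is sharp over all marginals of T.

The answer is governed by the decreasing sequence

$$\kappa_2:=1,\qquad \kappa_k:=2\ln\frac k{k-1}\quad(k\ge3).$$

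We first determine the supremum of $M(\beta)$ over all distributions with prescribed eigenvalues $\lambda_2,\dots,\lambda_N$. It follows that the uniform solution stops being optimal somewhere in $[\kappa_N\beta^*,\beta^*]$, and that neither end can be improved. The bifurcation is therefore the true transition for $N=2$, while for large N it can be late by a factor of about $N/2$.

We then show that large images attain the bound in the limit, whatever they depict. At each of $\kappa_N<\dots<\kappa_3$ one class condenses on a set of vanishing volume. At $\beta=1$ the last two classes begin to bisect the image. Thus $N-2$ of the $N-1$ transitions are over before the algorithm of [5] starts. Between them the maximizers asymptotically minimize a cut with a penalty on volume.

Section 2 fixes notation, and section 3 contains the spectral bound. We derive the phase diagram in section 4 and apply it to images in section 5. The underlying entropy inequality is proved in the Appendix.

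## 2 Preliminaries

### 2.1 The graph of a distribution

Let X and Y be finite random variables with positive marginals. We write E for the expectation over Y and $\langle f,g\rangle=E[fg]$. As in [5], the graph G has weights

$$w(y,y')=\sum_x\frac{p(x,y)p(x,y')}{p(x)}.$$

The *volume* of a set A is $links(A,Y)=p(A)$. The random walk on G acts by $Rf=E[E[f|X]\,|\,Y]$. This operator is self-adjoint, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. We put $\lambda_j=0$ for $j>|Y|$ and

$$\mathcal E(f):=\langle f,(I-R)f\rangle=\frac12\sum_{y,y'}w(y,y')(f(y)-f(y'))^2 .$$

For a nonzero $f:Y\to[0,1]$ let

$$\alpha(f):=\frac{E[f(1-f)]}{Ef},\qquad \phi(f):=1-\frac{\langle f,Rf\rangle}{Ef}=\alpha(f)+\frac{\mathcal E(f)}{Ef},\tag{2}$$

and let $\alpha(0)=\phi(0)=1$. Both functions are continuous on $[0,1]^Y$. They are concave, because a nonnegative quadratic form divided by a positive linear form is convex. For a nonempty set, $\phi(A):=\phi(1_A)=links(A,A^c)/p(A)$.

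Two ways of turning a given weighted graph without loops into a distribution are used in [5]. In the *edge encoding* X is an edge, drawn according to its weight, and Y is a random end of it. In the *vertex encoding* X and Y are the two ends of such an edge, in random order. Both preserve relative volumes. The first halves the relative weight of every cut. The second replaces one step of the walk by two, and so at most doubles it.

### 2.2 The annealing problem

Entropies are in natural units, so (1) is $\ln2$ times the cost function of [5], with the same β. An *assignment* q to $N\ge2$ classes consists of nonnegative functions $q_\mu(y)=q(\mu|y)$ with sum 1. Its class volumes are $m_\mu=Eq_\mu$. We write $H(q)=H(T|Y)$ and

$$C(q):=\sum_\mu\alpha(q_\mu).$$

Here $\chi^2(X,T)=\sum_{x,\mu}p(x,\mu)^2/(p(x)m_\mu)-1$, with empty classes omitted. Expanding the squares gives

$$\chi^2(X,T)=N-1-\sum_\mu\phi(q_\mu),\qquad \chi^2(Y,T)=N-1-C(q).\tag{3}$$

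In particular $0\le C(q)\le N-1$.

Let h be the binary entropy and $v(r):=4r(1-r)$. Define Λ on $[0,1]$ by $\Lambda(v(r))=h(r)$, that is,

$$\Lambda(1-u)=\ln2-\sum_{j\ge1}\frac{u^j}{2j(2j-1)}.\tag{4}$$

Extend Λ to $[1,\infty)$ by interpolating linearly between the values $\Lambda(k-1)=\ln k$. Its left derivative at $k-1$ is $c_k:=\kappa_k/2$ for every integer $k\ge2$. Hence Λ is strictly increasing and concave, and it is strictly concave on $[0,1]$.

Finally let

$$g(\tau):=\max_{0\le s\le1}\Big\{h\Big(\frac{1+s}2\Big)+\frac{\tau s^2}2\Big\}-\ln2 .$$

The maximum is attained at the largest root of $s=\tanh\tau s$, and $g(\tau)=0$ for $\tau\le1$. Integrating $(\tau/2-\Lambda')_+$ over $[0,N-1]$ we find

$$\Psi_N(\tau):=\max_{0\le t\le N-1}\Big\{\Lambda(t)+\frac\tau2(N-1-t)\Big\}=\ln N+\frac12\sum_{k=3}^N(\tau-\kappa_k)_++g(\tau).\tag{5}$$

## 3 The spectral bound

**Theorem 1** *For every $p(X,Y)$, $N\ge2$ and $\beta\ge0$,*

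$$M(\beta)\le\ln N+\frac12\sum_{j=2}^{N-1}\big(\beta\lambda_j-\kappa_{N+2-j}\big)_++g(\beta\lambda_N).\tag{6}$$

*For any $1\ge\lambda_2\ge\dots\ge\lambda_N\ge0$, the right hand side is the supremum of $M(\beta)$ over the distributions with these eigenvalues.*

Dividing by β and letting $\beta\to\infty$ recovers the familiar bound $N\cdot Ncut\ge\sum_{j\le N}(1-\lambda_j)$, which comes from Ky Fan's principle [12,2]. At finite β we need the following inequality, which is proved in the Appendix.

**Proposition 2** *Every assignment satisfies $H(q)\le\Lambda(C(q))$. Equivalently, if T takes N values, then*

$$H(T|Y)\le\Lambda\big(N-1-\chi^2(Y,T)\big).$$

**Proof of Theorem 1.** Let $f_1=1,f_2,\dots$ be orthonormal eigenvectors of R and let $r_j=\sum_\mu\langle q_\mu,f_j\rangle^2/m_\mu$. By the Cauchy–Schwarz inequality $0\le r_j\le\sum_\mu E[q_\mu f_j^2]=1$. Moreover

$$\chi^2(X,T)=\sum_{j\ge2}\lambda_jr_j,\qquad\chi^2(Y,T)=\sum_{j\ge2}r_j .$$

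For every $\tau\ge\beta\lambda_N$, Proposition 2 and (5) therefore give

$$F_\beta(q)=H(q)+\frac\tau2\chi^2(Y,T)+\frac12\sum_{j\ge2}(\beta\lambda_j-\tau)r_j\le\Psi_N(\tau)+\frac12\sum_{j=2}^{N-1}(\beta\lambda_j-\tau)_+ .$$

Take for τ the largest of $\beta\lambda_N$ and the numbers $\min(\beta\lambda_j,\kappa_{N+2-j})$, $2\le j\le N-1$. Since $\beta\lambda_j$ is nonincreasing in j and $\kappa_{N+2-j}$ is increasing, τ lies between these two numbers for every such j. Thus

$$(\beta\lambda_j-\tau)_++(\tau-\kappa_{N+2-j})_+=(\beta\lambda_j-\kappa_{N+2-j})_+ .$$

Either $\tau=\beta\lambda_N$ or $\beta\lambda_N<\tau<1$, so $g(\tau)=g(\beta\lambda_N)$. This proves (6).

For sharpness let $Y\in\{1,\dots,N\}$. The first $N-2$ values have probability ε each, and the last two are equally likely. Let $J\in\{1,\dots,N\}$ be independent of Y with $prob(J\ge j)=\lambda_j$, and set $X=(J,\min(Y,J))$. Then $R=\sum_j prob(J=j)\Pi_j$, where $\Pi_j$ is the conditional expectation given $\min(Y,j)$. These are nested projections of ranks $1,\dots,N$, so R has the prescribed eigenvalues. We also have $\phi(\{i\})\le1-\lambda_{i+1}$ for $i\le N-2$, and $\sigma=1_{\{N-1\}}-1_{\{N\}}$ is an eigenvector for $\lambda_N$.

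Let d be the number of positive terms in the sum in (6). These are the first d terms. Give each of the vertices $1,\dots,d$ its own class, and spread the set U of other vertices uniformly over the other classes. Since $\langle f,Rf\rangle\ge(Ef)^2$,

$$F_\beta\ge(1-d\varepsilon)\ln(N-d)+\frac\beta2(\lambda_2+\dots+\lambda_{d+1}-d\varepsilon).$$

If $\beta\lambda_N\le1$, this tends to the bound (6) as $\varepsilon\to0$. If $\beta\lambda_N>1$, then $d=N-2$, and we use $(1_U\pm s\sigma)/2$ for the last two classes. In the lower bound this replaces $\ln2$ by $h(\frac{1+s}2)$ and adds $\beta\lambda_Ns^2/2$. Optimizing s finishes the proof. □

**Corollary 3** *Assume $\lambda_2>0$, and let $\beta_N$ be the largest β at which the uniform solution is a global maximizer. Then*

$$\kappa_N\beta^*\le\beta_N\le\beta^*,$$

*and for every N neither constant can be improved. In particular $\beta_2=\beta^*$.*

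**Proof.** The uniform solution has value $\ln N$. The bound (6) equals $\ln N$ exactly when $\beta\lambda_2\le\kappa_N$, which gives the first inequality and its sharpness. The second inequality is the instability found in [5]: adding $\pm\varepsilon f_2$ to two classes changes $F_\beta$ by $N\varepsilon^2(\beta\lambda_2-1)+O(\varepsilon^4)$. If Y has two equally likely values, Pinsker's inequality gives

$$\chi^2(X,T)=\lambda_2\chi^2(Y,T)\le2\lambda_2I(Y,T)\le2\lambda_2(\ln N-H(q)),$$

so that $\beta_N=\beta^*$. □

**Example 4** In the edge encoding every vertex has $\phi(\{y\})=1/2$. Giving y its own class and spreading the other vertices uniformly over the other classes yields

$$M(\beta)\ge(1-p(y))\ln(N-1)+\frac\beta2\Big(\frac12-p(y)\Big).$$

Since $4\ln\frac54<1$, for each $N\ge5$ we get $\beta_N<1$ on *every* graph with sufficiently many vertices. So the statement in [5, section 2.2] that the uniform solution is the only one for $\beta\le1$ does not hold globally. The theorems of [5] are not affected.

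## 4 The phase diagram

Consider a sequence of distributions with graphs $G_n$ and optimal values $M_n$. We call it *fragmentable* if there are $\varepsilon_n\to0$ and partitions of the vertex sets into pieces A with

$$p(A)\le\varepsilon_n\ \text{ for each piece},\qquad\sum_Alinks(A,A^c)\le\varepsilon_n .$$

This is a weak form of hyperfiniteness. By the separator theorem [13], it holds for both encodings of unweighted connected planar graphs of bounded degree and growing size.

Fix $N\ge2$ and $\beta>0$ different from $\kappa_3,\dots,\kappa_N$. Let d be the number of these values that lie below β, and let s be the largest root of $s=\tanh\beta s$. Put

$$k:=N-d,\qquad z:=k-1-s^2,\qquad\eta:=\Lambda(z).$$

For $\beta\le1$ we have $s=0$ and $\eta=\ln k$. For $\beta>1$ we have $k=2$ and $\eta=h(\frac{1+s}2)$. The point z is the unique maximizer in (5) for $\tau=\beta$. By (3),

$$\Psi_N(\beta)-F_\beta(q)=\eta-H(q)+\frac\beta2\Big(\sum_\mu\phi(q_\mu)-z\Big).\tag{7}$$

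All limits below are for $n\to\infty$, and constants may depend on N and β.

**Theorem 5** *For a fragmentable sequence, $M_n\to\Psi_N$ pointwise on $[0,\infty)$. Let β be as above and take assignments with $F_\beta(q)=M_n(\beta)-o(1)$. Number their classes by increasing volume, and put $A_\mu=\{q_\mu>1/2\}$.*

1. *For $\mu\le d$ we have $m_\mu\to0$, $\phi(q_\mu)\to0$, $\phi(A_\mu)\to0$ and $E|q_\mu-1_{A_\mu}|=o(m_\mu)$.*
2. *For $\mu>d$ we have $m_\mu\to1/k$, and $|q_\mu(Y)-1/k|\to s/2$ in probability.*
3. *If $\beta>1$, then $p(A_N)\to1/2$ and $\phi(A_N)\to0$.*

The derivative $\Psi_N'(\beta)=(d+s^2)/2$ jumps at each of $\kappa_N,\dots,\kappa_3$, so these transitions are of first order. It is continuous at $\beta=1$.

The next term of the expansion shows which small clusters are selected. Define

$$P_n:=\min\sum_{\mu=1}^d\Big(\frac\beta2\phi(D_\mu)+\eta\,p(D_\mu)\Big),\qquad b_n:=\min_B\Big\{links(B,B^c)+\Big(p(B)-\frac12\Big)^2\Big\},$$

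where the first minimum is over disjoint sets $D_1,\dots,D_d$.

**Theorem 6** *For a fragmentable sequence and β as above, let q be a maximizer, with classes numbered by increasing volume. Let $Q_n=\sum_{\mu\le d}(\frac\beta2\phi(q_\mu)+\eta m_\mu)$. Then $P_n\le Q_n$ and*

$$(1-o(1))Q_n\le\Psi_N(\beta)-M_n(\beta)\le(1+o(1))P_n+O(sb_n).$$

*In particular, for $\beta\le1$ both $Q_n$ and $\Psi_N(\beta)-M_n(\beta)$ equal $(1+o(1))P_n$.*

We begin by constructing good assignments.

**Lemma 7** *For a fragmentable sequence $P_n\to0$, $b_n\to0$, and*

$$\Psi_N(\beta)-M_n(\beta)\le(1+o(1))P_n+O(sb_n).$$

**Proof.** The pieces with $\phi\le2\varepsilon_n$ have total volume at least $1/2$, so there are at least $1/(2\varepsilon_n)$ of them. Hence $P_n\to0$. Some union of pieces has volume within $\varepsilon_n$ of $1/2$, and so $b_n\to0$.

Let $D_1,\dots,D_d$ attain $P_n$. Let U be the complement of their union, and $\delta=1-p(U)\le P_n/\eta$. Then $\mathcal E(1_U)\le\sum p(D_\mu)\phi(D_\mu)=o(\delta)$. Put $q_\mu=1_{D_\mu}$ for $\mu\le d$.

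If $s=0$, let the other classes equal $1_U/k$. By (2) their values of φ add up to $z+o(\delta)$.

If $s>0$, let B attain $b_n$, put $\sigma=1_B-1_{B^c}$, and let the last two classes be $1_U(1\pm s\sigma)/2$. Their values of α add up to $(1-s^2)/(1-s^2\theta^2)$, where θ is the mean of σ on U, and $\theta^2=O(b_n+\delta^2)$. Each has volume bounded away from zero and $\mathcal E\le\mathcal E(1_U)+\mathcal E(1_B)$. So their values of φ add up to $z+o(\delta)+O(b_n)$.

In both cases $H(q)=(1-\delta)\eta$, and (7) gives the result. □

We also need the cases of near equality in Proposition 2. These are treated in the Appendix.

**Proposition 8** *Let $N'\ge k$. Suppose that a sequence of assignments to $N'$ classes, numbered by increasing volume, has $C(q)\to z$ and $H(q)\to\eta$. Then the first $N'-k$ volumes tend to zero. For each other class $m_\mu\to1/k$, and $|q_\mu(Y)-1/k|\to s/2$ in probability.*

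**Proof of Theorem 5.** Theorem 1 gives $M_n\le\Psi_N$, so Lemma 7 gives convergence at all but finitely many β. The remaining values follow because the $M_n$ are uniformly Lipschitz.

The right hand side of (7) is the sum of the three nonnegative terms

$$\Big[\Lambda(z)-\frac\beta2z-\Lambda(C(q))+\frac\beta2C(q)\Big],\qquad\Lambda(C(q))-H(q),\qquad\frac\beta2\Big[\sum_\mu\phi(q_\mu)-C(q)\Big].$$

All three tend to zero. By the uniqueness of z we obtain $C(q)\to z$, $H(q)\to\eta$ and $\sum\phi(q_\mu)\to z$. Proposition 8 now yields part 2, and $m_\mu\to0$ for $\mu\le d$.

Part 2 implies $\sum_{\mu>d}\alpha(q_\mu)\to z$. By (2) it follows that $\phi(q_\mu)\to0$ for $\mu\le d$, and $\mathcal E(q_\mu)\to0$ for $\mu>d$. For $\mu\le d$ we have $E|q_\mu-1_{A_\mu}|\le2m_\mu\alpha(q_\mu)=o(m_\mu)$ and

$$m_\mu\phi(q_\mu)=\sum_{y,y'}w(y,y')q_\mu(y)(1-q_\mu(y'))\ge\frac14links(A_\mu,A_\mu^c).$$

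Therefore

$$p(A_\mu)=(1+o(1))m_\mu,\qquad\phi(A_\mu)\le(4+o(1))\phi(q_\mu),\tag{8}$$

which completes part 1.

If $\beta>1$, part 2 shows that $q_N-\frac{1-s}2-s1_{A_N}\to0$ in mean square. Since $m_N\to1/2$, $\mathcal E(q_N)\to0$ and $0\le I-R\le I$, part 3 follows. □

**Proof of Theorem 6.** The quantity $Q_n$ is a concave function of $(q_1,\dots,q_d)$ on the polytope $q_\mu\ge0$, $\sum_{\mu\le d}q_\mu\le1$. The vertices of this polytope are the indicators of disjoint sets, so $Q_n\ge P_n$. By Lemma 7 only the lower bound remains.

Let $m_0=\sum_{\mu\le d}m_\mu$. Conditioning the pair $(Y,T)$ on $T>d$ gives a new distribution of Y and an assignment $q'$ to k classes. By the chain rule and subadditivity of entropy,

$$H(q)\le\sum_{\mu\le d}Eh(q_\mu)+(1-m_0)H(q').$$

For $\mu\le d$, Jensen's inequality, Lemma 10 of the Appendix and Theorem 5 give

$$Eh(q_\mu)\le\Lambda\big(4m_\mu\alpha(q_\mu)\big)\le\big(m_\mu+\alpha(q_\mu)\big)^{10/7}=o(Q_n).$$

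In particular $H(q')\ge\eta-o(1)$. Since $q'_\mu\ge q_\mu$ for $\mu>d$,

$$C(q')=\sum_{\mu>d}\frac{E[q_\mu(1-q'_\mu)]}{m_\mu}\le\sum_{\mu>d}\phi(q_\mu).$$

Substituting in (7),

$$\Psi_N(\beta)-M_n(\beta)\ge\Big[\eta-\frac\beta2z-H(q')+\frac\beta2C(q')\Big]+m_0H(q')+\frac\beta2\sum_{\mu\le d}\phi(q_\mu)-o(Q_n).$$

The bracket is nonnegative by Proposition 2 and the choice of z. The rest is at least $(1-o(1))Q_n$. □

## 5 Application to image segmentation

Let Y be a square array of n pixels. We call $G_n$ a sequence of *image graphs* if, for a constant K:

- all weights are at most $K/n$;
- pixels at distance greater than K have weight zero;
- horizontal and vertical neighbors have weight at least $1/(Kn)$.

The similarities used in [5, section 5] vanish at distance 5 or more, and otherwise lie between two positive constants. Both encodings therefore turn arbitrary square pictures into image graphs.

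**Corollary 9** *Image graphs are fragmentable. Let $N\ge3$, and let $\beta>\kappa_N$ be different from $\kappa_3,\dots,\kappa_N$. Then $\Psi_N(\beta)-M_n(\beta)=\Theta(n^{-1/3})$, and each of the sets $A_1,\dots,A_d$ of a maximizer has $\Theta(n^{2/3})$ pixels.*

**Proof.** Every pixel has volume $\Theta(1/n)$. Cutting the array into blocks of side about $n^{1/4}$ shows fragmentability. Cutting it between the middle rows, chosen by volume, gives $b_n=O(n^{-1/2})$. Taking d squares of side about $n^{1/3}$ gives $P_n=O(n^{-1/3})$.

By Theorem 6, $Q_n=O(n^{-1/3})$. By (8), $|A_\mu|=O(n^{2/3})$ and $\phi(A_\mu)=O(n^{-1/3})$ for $\mu\le d$. A set A of at most $n/2$ pixels has at least $|A|^{1/2}$ boundary edges in the grid [14], so $\phi(A)=\Omega(|A|^{-1/2})$. Hence $|A_\mu|=\Omega(n^{2/3})$. Then $Q_n=\Omega(n^{-1/3})$, and Theorem 6 gives the stated rate. □

For $N=4$ the limiting phase diagram is the following.

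| Range of β | Small clusters | Rest of the image |
|---|---|---|
| 0 to 0.575 | 0 | uniform over four classes |
| 0.575 to 0.811 | 1 | uniform over three classes |
| 0.811 to 1 | 2 | uniform over two classes |
| above 1 | 2 | soft bisection |

The four-class experiment in [5] stops at $\beta=1.5$, where the best value found is 3.223 bits. The limit for large images is $\Psi_4(1.5)/\ln2\approx3.330$ bits. An assignment with four equal volumes cannot approach this limit. Its value is at most the maximum of $H(\pi)+\frac34(4\|\pi\|^2-1)$ over probability vectors π, and by [9, Theorem 3.1] that is about 3.257 bits. Since Theorem 5 is asymptotic, it does not identify the maximizer for the particular $80\times100$ image of [5].

## 6 Conclusions

We have found the sharp spectral bound for the annealing problem at every temperature, and the limiting phase diagram for all fragmentable graphs. With two classes the first bifurcation is always the global transition. With more classes it need not be: reserving a class for a tiny, well separated set costs about $\ln\frac N{N-1}$ in entropy and earns about $\beta/2$, however small the set is.

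On a large image, at any fixed $\beta>\kappa_3$, this leaves just two classes of nonvanishing volume. To obtain N large segments from (1) with $N\ge3$, one must therefore let β grow with the image, constrain the volumes, or accept solutions that are not globally optimal. Our results do not determine which local maximizer a continuation method reaches.

## 7 Appendix

The first lemma is a monotone variant of Topsøe's bound $h(r)\le v(r)^{1/\ln4}\ln2$ [15].

**Lemma 10** *The function $\Lambda(t)/t^{5/7}$ is nondecreasing on $(0,1]$. In particular $\Lambda(t)\le t^{5/7}\ln2$ there.*

**Proof.** With $t=1-u$, (4) gives $t\Lambda'(t)-\frac57\Lambda(t)=\sum_{j\ge0}a_ju^j$, where

$$a_0=\frac12-\frac57\ln2,\qquad a_j=\frac1{2j-1}\Big(\frac5{14j}-\frac1{2j+1}\Big)\quad(j\ge1).$$

The coefficients $a_0,a_1$ are positive and the others are negative. Their sum is zero, since $\sum_{j\ge1}\frac1{2j(2j-1)}=\ln2$ and $\sum_{j\ge1}\frac1{4j^2-1}=\frac12$. Hence $\sum a_ju^j\ge u\sum a_j=0$. □

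In the next two lemmas k is an arbitrary integer with $k\ge3$. We use that $kc_k=\sum_{i\ge1}k^{1-i}/i$ decreases in k.

**Lemma 11** *For $0\le m\le1/k$ and $0\le a\le1$,*

$$\Lambda(v(m)a)\le m\ln(k-1)+c_ka .$$

*The inequality is strict if $0<m<1/k$.*

**Proof.** The case $ma=0$ is clear. For $a=1$ the claim is Gibbs' inequality $h(m)\le m\ln k+(1-m)\ln\frac k{k-1}$, which is strict unless $m=1/k$.

Let $m=1/k$. Since $\Lambda'\ge1/2$ on $(0,1)$, the left side has derivative in a at least $2(k-1)/k^2$. This exceeds $c_k$, because $kc_k\le3c_3<4/3\le2(k-1)/k$. So this case follows from the case $a=1$.

Otherwise let $r=\min(1/a,1/(km))>1$. The claim is already known for the pair $(rm,ra)$. The function $v(m)/\sqrt m$ increases on $(0,1/3]$, so $v(m)a\le r^{-3/2}v(rm)ra$. By Lemma 10,

$$\Lambda(v(m)a)\le r^{-15/14}\Lambda(v(rm)ra)\le r^{-1/14}\big(m\ln(k-1)+c_ka\big).\qquad\square$$

**Lemma 12** *Let $N\ge3$, $0\le m\le1/N$, $0\le a\le1$, $0\le b\le N-2$ and $t=a+b$. If $m\le4/15$ or $t\le1$, then*

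$$S(m,a,b):=\Lambda(v(m)a)+(1-m)\Lambda(b)\le\Lambda(t).$$

*If $m>0$, the inequality is strict when $0<t\le1$, and when t is an integer in $[2,N-2]$.*

**Proof.** Let $\rho(m)=v(m)^{5/2}+(1-m)^{7/2}$. Since $(v^{5/2})''=20v^{1/2}(3-4v)$, the function ρ is convex on $[0,1/4]$. On $[1/4,1/3]$,

$$\rho'=10v^{3/2}(1-2m)-\tfrac72(1-m)^{5/2}\ge\big(\tfrac34\big)^{3/2}\big(\tfrac{10}3-\tfrac{21}8\big)>0 .$$

We have $\rho(0)=1$, $\rho(1/6)<0.759$, $\rho(4/15)<0.879$ and $\rho(1/3)<0.987$. Therefore $\rho<1$ on $(0,1/3]$, and $\rho<0.879$ on $[1/6,4/15]$. Hölder's inequality gives

$$(v(m)a)^{5/7}+(1-m)b^{5/7}\le\rho(m)^{2/7}t^{5/7}.\tag{9}$$

If $t\le1$, Lemma 10 and (9) give $S\le\rho(m)^{2/7}\Lambda(t)$, which settles this case.

If $t>1$, choose the integer k with $k-2<t\le k-1$. Then $3\le k\le N$ and $\Lambda(t)=\ln(k-1)+c_k(t-k+2)$. By Lemma 11 it suffices to have

$$(1-m)\Lambda(b)\le(1-m)\ln(k-1)+c_k(b-k+2).\tag{10}$$

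This is clear for $b\ge k-2$. That includes every integer $t\in[2,N-2]$, and for these Lemma 11 is strict because $m\le1/N<1/k$.

For $b<k-2$, concavity gives $\Lambda(b)\le\ln(k-1)+c_{k-1}(b-k+2)$. So (10) holds whenever $(1-m)c_{k-1}\ge c_k$. For $k\ge4$ this follows from $m\le1/k$ and $(k-1)c_{k-1}\ge kc_k$. For $k=3$ it holds if $m\le1/6$, since $5/12>c_3$.

There remains the case $k=3$, $b<1$, $1/6<m\le4/15$. Here $S\le\rho(m)^{2/7}t^{5/7}\ln2$ by Lemma 10 and (9). The weighted inequality of arithmetic and geometric means gives

$$\Lambda(t)=\ln\tfrac43+c_3t\ge\big(\tfrac72\ln\tfrac43\big)^{2/7}\big(\tfrac75c_3t\big)^{5/7}.$$

The claim follows, because $\big(\frac72\ln\frac43\big)\big(\frac75c_3\big)^{5/2}(\ln2)^{-7/2}>0.881>\rho(m)$. □

**Proof of Proposition 2.** By continuity we may assume that all $q_\mu(y)$ are positive. Let class 1 have the smallest volume, and put

$$m=m_1\le\frac1N,\qquad a=\frac{E[q_1(1-q_1)]}{m(1-m)}\le1 .$$

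Jensen's inequality gives

$$Eh(q_1)=E\Lambda(v(q_1))\le\Lambda(v(m)a).\tag{11}$$

For $N=2$ we have $C(q)=a$, and (11) proves the claim.

For $N\ge3$ we use induction. Conditioning on $T\ne1$ gives the distribution $p'=p(1-q_1)/(1-m)$, with expectation $E'$, and the assignment $q'_\mu=q_\mu/(1-q_1)$, with volumes $m'_\mu=m_\mu/(1-m)$. Let $b=C(q')$ and

$$V=\sum_{\mu\ge2}\frac{q_\mu'^2}{m'_\mu}-1\ge0,\qquad\text{so that}\quad E'V=N-2-b .$$

Pointwise,

$$\sum_\mu\frac{q_\mu^2}{m_\mu}=\frac{q_1^2}m+\frac{(1-q_1)^2}{1-m}+\frac{(1-q_1)^2}{1-m}V .$$

Taking expectations, $N-C(q)=2-a+E'[(1-q_1)V]\le N-a-b$. Together with the chain rule, (11) and the induction hypothesis, this gives

$$C(q)\ge a+b,\qquad H(q)=Eh(q_1)+(1-m)H(q')\le S(m,a,b).\tag{12}$$

Lemma 12 finishes the proof unless $m>4/15$ and $a+b>1$.

In that case $N=3$ and $1<C(q)\le2$, so we must show that

$$\ln3-H(q)\ge c_3\chi^2(Y,T).\tag{13}$$

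We use the critical value $4\ln2$ of the three-state Curie–Weiss–Potts model ([8], see [9, Theorem 3.1]). At that value the uniform vector is still a global minimizer of the free energy, which means that

$$\ln3-H(\pi)\ge2\ln2\,\big(\|\pi\|^2-\tfrac13\big)\tag{14}$$

for every probability vector $\pi\in\mathbf R^3$.

Let $\mathbf m=(m_1,m_2,m_3)$ and $\Gamma=\mathrm{diag}(\mathbf m)-\mathbf m\mathbf m^T$, and let Σ be the covariance matrix of $q(Y)$. Then $\Gamma-\Sigma=E[\mathrm{diag}(q)-qq^T]$ is positive semidefinite and has trace $1-E\|q\|^2$. On the plane orthogonal to $(1,1,1)$, let Γ have eigenvalues $0<\gamma_1\le\gamma_2$ and orthonormal eigenvectors $e_1,e_2$. Put $u_i=e_i^T\Sigma e_i/\gamma_i\in[0,1]$.

For ξ in this plane $\Gamma\,\mathrm{diag}(\mathbf m)^{-1}\xi=\xi$. Hence

$$\chi^2(Y,T)=E\sum_\mu\frac{(q_\mu-m_\mu)^2}{m_\mu}=u_1+u_2 .$$

By (14), inequality (13) follows from

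$$2\ln2\,\Big(\frac23-\gamma_1(1-u_1)-\gamma_2(1-u_2)\Big)\ge c_3(u_1+u_2).$$

Both sides are affine, so we check the corners of the unit square. At $(0,0)$ we use $\gamma_1+\gamma_2=1-\|\mathbf m\|^2\le2/3$. At $(1,1)$ we use $\frac23\ln2>c_3$. At the other two corners it suffices that $\gamma_2\le28/75$, because $\frac{44}{75}\ln2>0.406>c_3$.

To bound $\gamma_2$, note that

$$(x-\gamma_1)(x-\gamma_2)=x^2-2m(1-m)x+(3m-2x)m_2m_3 .$$

Take $x=28/75$. Since $4/15<m\le1/3$, we have $3m>2x$ and $3m(1-2m)<x$. Also $m_2m_3\ge m(1-2m)$. The right hand side is therefore at least $(x-m)(x-3m(1-2m))>0$. As $\gamma_1\le1/3<x$, we conclude that $\gamma_2<x$. □

**Proof of Proposition 8.** Mixing each assignment with a sufficiently small multiple of the uniform one, we may assume that it is positive. We use induction on $N'$.

Let $N'=k$. If $s=0$, then $H(q)\to\ln k$, and Pinsker's inequality gives $E|q_\mu-1/k|\to0$. If $s>0$, then $k=2$, and (11) reads

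$$H(q)=E\Lambda(v(q_1))\le\Lambda\big(v(m_1)C(q)\big).$$

Strict monotonicity of Λ forces $m_1\to1/2$. Strict concavity on $[0,1]$ then forces $v(q_1)\to z=1-s^2$ in probability, which is the claim.

Let $N'>k$, so that $0<z\le N'-2$. Define $m,a,b$ and $q'$ as in the previous proof, and pass to any subsequence on which $(m,a,b)$ converges. By (12) the limit satisfies $a+b\le z$ and $S(m,a,b)\ge\Lambda(z)$. Lemma 12 applies, since either $N'\ge4$ or $z\le1$. It yields $a+b=z$ and $S(m,a,b)=\Lambda(z)$. Since z is an integer or lies in $(0,1)$, the strict part of that lemma gives $m=0$. Then $\Lambda(b)=\Lambda(z)$, so $b=z$.

Along the whole sequence we thus have $m_1\to0$ and $C(q')\to z$. By (12) and $Eh(q_1)\le h(m_1)$, also $H(q')\to\eta$. The induction hypothesis applies to $q'$. Its conclusions pass to q, because $m_1\to0$ implies that $p'-p\to0$ in total variation and $q'_\mu-q_\mu\to0$ in probability. □

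## References

[1] J. Shi and J. Malik, Normalized cuts and image segmentation, *IEEE Trans. Pattern Analysis and Machine Intel.* 22(8), (2000) 888-905.

[2] S. X. Yu and J. Shi, Multiclass spectral clustering, *International Conference on Computer Vision*, 2003.

[3] K. Rose, Deterministic annealing for clustering, compression, classification, regression, and related optimization problems, *Proc. IEEE* 86(11), (1998) 2210-2239.

[4] N. Tishby, F. Pereira and W. Bialek, The information bottleneck method, *37th Allerton Conference on Communication, Control and Computing*, 1999.

[5] T. Gedeon, A. E. Parker, C. Campion and Z. Aldworth, Annealing and the normalized N-cut, *Pattern Recognition* 41, (2008) 592-606.

[6] A. E. Parker and T. Gedeon, Bifurcation structure of a class of $S_N$-invariant constrained optimization problems, *J. Dynamics and Diff. Eq.* 16(3), (2004) 629-678.

[7] A. E. Parker, A. G. Dimitrov and T. Gedeon, Symmetry breaking in soft clustering decoding of neural codes, *IEEE Trans. Information Theory* 56(2), (2010) 901-927.

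[8] R. S. Ellis and K. Wang, Limit theorems for the empirical vector of the Curie-Weiss-Potts model, *Stochastic Process. Appl.* 35, (1990) 59-79.

[9] M. Costeniuc, R. S. Ellis and H. Touchette, Complete analysis of phase transitions and ensemble equivalence for the Curie-Weiss-Potts model, *J. Math. Phys.* 46, (2005) 063301.

[10] F. P. Calmon, A. Makhdoumi, M. Médard, M. Varia, M. Christiansen and K. R. Duffy, Principal inertia components and applications, *IEEE Trans. Information Theory* 63, (2017) 5011-5038.

[11] H. Hsu, S. Asoodeh, S. Salamatian and F. P. Calmon, Generalizing bottleneck problems, *IEEE International Symposium on Information Theory*, 2018, arXiv:1802.05861.

[12] K. Fan, On a theorem of Weyl concerning eigenvalues of linear transformations I, *Proc. Natl. Acad. Sci. USA* 35, (1949) 652-655.

[13] R. J. Lipton and R. E. Tarjan, Applications of a planar separator theorem, *SIAM J. Computing* 9(3), (1980) 615-627.

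[14] B. Bollobás and I. Leader, Edge-isoperimetric inequalities in the grid, *Combinatorica* 11, (1991) 299-314.

[15] F. Topsøe, Bounds for entropy and divergence for distributions over a two-element set, *J. Inequal. Pure Appl. Math.* 2(2), (2001) Article 25.
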